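# Oblique Splittings and the Domain of Validity for Lyapunov–Schmidt Reduction of Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov–Schmidt reduction starts from a choice of complements to the kernel and range of a singular Jacobian. The choice does not affect the local bifurcation diagram, and recent explicit validity bounds use the orthogonal complements given by the singular value decomposition (SVD). We ask how much of the domain of validity this choice gives away. For Hopfield networks with tanh activation and symmetric, nonnegative, irreducible weights, we determine for every linear splitting the gain up to which the scalar reduction is valid at all states and all biases. We also characterise the networks on which the SVD splitting is optimal. The main result concerns connected simple $k$-regular graphs on $n$ vertices with positive second eigenvalue. As $k\to\infty$, the best splitting enlarges the radius of validity by a factor of at most $(\tfrac12+o(1))k$, provided that $n/k\to\infty$ or the spectral gap is $o(k)$. The constant $\tfrac12$ is sharp. For totally positive weights, a single splitting is valid at every positive gain.

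**Highlights**

- Exact radius of validity, uniform in state and bias, for every linear scalar splitting.
- For $\lambda_2>0$, the SVD is suboptimal exactly when $\lambda_2$ is simple and its eigenvector changes sign across an edge.
- The optimal enlargement is $(k+2)/2$ on two matched $k$-cliques, for even $k\ge4$.
- On regular graphs with $1\ll k\ll n$, the enlargement is at most $(\tfrac12+o(1))k$.
- Symmetric totally positive networks reduce to one scalar equation at all positive gains.

## 1. Introduction

Networks of saturating units are standard models of associative memory [1] and collective decision-making [2, 3]. Their behaviour is organised by the bifurcations that occur as the coupling gain increases. Lyapunov–Schmidt reduction [4] describes the first of these by one scalar equation, whatever the size of the network. To use that equation at a finite distance from the bifurcation, one must know how far it remains valid.

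Gupta, Banavar and Bizyaeva obtained explicit lower bounds on this distance from a quantitative implicit function theorem [5], using first-order information in [6, 7] and second-order information in [8]. They evaluated these bounds for Hopfield networks on regular graphs. Their reduction splits the state and the equations orthogonally, by the SVD of the Jacobian. The global reductions used for semilinear elliptic equations [9, 10, 11] likewise retain eigendirections, including in the non-self-adjoint case [12]. The construction itself allows arbitrary complements, and all choices give locally equivalent reduced equations [4]. Their domains of validity, however, need not agree.

This article determines how much can be gained by changing the splitting. We require validity at every state and every bias, and measure the radius of validity along the gain axis. The SVD reduction lasts exactly until the second adjacency eigenvalue becomes critical. An oblique reduction can pass through that bifurcation and still consist of one equation. On two $k$-cliques joined by a perfect matching, with $k\ge4$ even, the best splitting multiplies the radius by exactly $(k+2)/2$. Our main theorem shows that this is asymptotically the largest possible factor on regular graphs of large degree. The theorem leaves out only graphs that are both dense and have a spectral gap of order $k$. Its proof uses the second eigenvector to construct two non-adjacent subgraphs with large spectral radii.

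Section 2 fixes notation and recalls the reduction with general complements. Section 3 computes the radius of an arbitrary splitting, decides when the SVD is optimal, and treats totally positive weights. Section 4 proves the main theorem on regular graphs. Section 5 compares the results with the bounds of [7, 8], and Section 6 lists numerical values. Two variance estimates are deferred to Appendix A.

## 2. Background

### 2.1. Notation and Definitions

Vector norms are Euclidean, and products and inequalities of vectors are entrywise. We write $\mathbf 1$ for the all-one vector, $\mathbf 1_S$ for the indicator of an index set $S$, and $B_S$ for the principal submatrix of $B$ on $S$. A diagonal matrix is identified with its diagonal, as in $D\in[0,1]^n$. For a real square matrix $B$, let
$$\nu(B):=\max\bigl(\{0\}\cup\{\lambda\in\mathbb R:\lambda\text{ is an eigenvalue of some }B_S\}\bigr).$$

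Throughout, $A\in\mathbb R^{n\times n}$ is symmetric, nonnegative and irreducible, with $n\ge2$. Its eigenvalues are $\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, with orthonormal eigenvectors $v_1>0,v_2,\dots,v_n$. A pair $ij$ is an *edge* if $A_{ij}>0$. The largest eigenvalue of $A_S$ is denoted by $\lambda(S)$.

Two nonempty sets are *separated* if they are disjoint and no edge joins them. We put
$$\theta:=\max\bigl\{\min(\lambda(S),\lambda(T)):S,T\text{ separated}\bigr\},$$
with $\theta=0$ if there is no such pair. We use the convention $d/0=\infty$ for $d>0$.

### 2.2. Two Classical Tools

The first tool is a form of the principal-minor criterion of Fiedler and Pták [13], which Sandberg and Willson [14] applied to nonlinear circuits.

**Lemma 2.1.** *Let $B\in\mathbb R^{n\times n}$, $\lambda>0$, and $\delta(D):=\det(\lambda I-BD)$.*

1. *If $\lambda>\nu(B)$, then $\delta>0$ on $[0,1]^n$.*
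2. *If $\lambda<\nu(B)$, then $\delta$ has a zero in $(0,1)^n$.*

*Proof.* The function $\delta$ is affine in each $D_i$, so
$$\delta(D)=\sum_S\delta(\mathbf 1_S)\prod_{i\in S}D_i\prod_{i\notin S}(1-D_i),\qquad \delta(\mathbf 1_S)=\lambda^{n-|S|}\det(\lambda I-B_S).$$
If $\lambda>\nu(B)$, every $\delta(\mathbf 1_S)$ is positive, which gives the first claim.

If $\lambda<\nu(B)$, then $\delta$ vanishes at $(\lambda/\nu(B))\mathbf 1_T$ for some $T$. At that point the term $S=\emptyset$ is positive, so some $\delta(\mathbf 1_S)$ is negative. Since $\delta(0)>0$, the function takes both signs on the open cube. ∎

**Lemma 2.2** (Harris [15]). *Two bounded, coordinatewise nondecreasing functions of finitely many independent real random variables have nonnegative covariance.*

### 2.3. Lyapunov–Schmidt Reduction

Consider the Hopfield network
$$\dot x=\Phi(x,u)=-dx+uA\tanh(x)+b,\tag{1}$$
with leak $d>0$, gain $u\ge0$ and bias $b\in\mathbb R^n$. For $b=0$, it has a pitchfork at $x=0$ and $u_\star=d/\lambda_1$. The Jacobian there has kernel $\mathbb Rv_1$ and range $v_1^\perp$.

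A *splitting* is a pair of vectors $(w,c)$ with $v_1^\top w\ne0$ and $v_1^\top c\ne0$. Thus $c^\perp$ complements the kernel and $\mathbb Rw$ complements the range. The reduction [4, Chapters I and VII] solves
$$c^\top x=\alpha,\qquad \Phi(x,u)=\psi w\tag{2}$$
for $x=\varphi(\alpha,u,b)$ and the scalar $\psi=\psi(\alpha,u,b)$. Equilibria then correspond to zeros of $\psi$. The *SVD splitting*, used in [8], is $w=c=v_1$.

**Definition 2.3.** A splitting is *global at gain $u$* if (2) has exactly one solution $(x,\psi)$ for every $\alpha\in\mathbb R$ and $b\in\mathbb R^n$. Its *radius of validity* is
$$r(w,c):=\sup\{\bar u\ge0:\text{the splitting is global at every }u\in[0,\bar u)\}-u_\star .$$
We write $r_{\rm svd}:=r(v_1,v_1)$ and $r_{\rm opt}:=\sup_{(w,c)}r(w,c)$.

In the terminology of [8], this radius measures $r_\parallel$ in the direction of increasing gain, with $r_\perp=\infty$ and no restriction on $\alpha$ or $b$.

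## 3. The Domain of Validity of an Arbitrary Splitting

We first show that the equations eliminated by the reduction are the equilibrium equations of another Hopfield network. Lemma 2.1 then gives the radius exactly.

**Theorem 3.1.** *If $c^\top w=0$, the splitting is global at no gain. Otherwise, define*
$$\Pi:=I-\frac{wc^\top}{c^\top w},\qquad B:=\Pi A.$$
*The splitting is global when $u\nu(B)<d$, and $\varphi$ and $\psi$ are real analytic there. It is not global when $u\nu(B)>d$. Hence*
$$r(w,c)=\frac d{\nu(\Pi A)}-\frac d{\lambda_1}.\tag{3}$$

*Proof.* If $c^\top w=0$, then (2) gives $d\alpha=uc^\top A\tanh(x)+c^\top b$. This has no solution for large $|\alpha|$.

Otherwise $\Pi$ projects onto $c^\perp$ along $w$. Applying $c^\top$ and $\Pi$ separately shows that (2) is equivalent to
$$F(x):=dx-uB\tanh(x)=\Pi b+\frac{d\alpha}{c^\top w}\,w,$$
with $\psi$ determined by $x$. The right-hand side ranges over $\mathbb R^n$, so the splitting is global exactly when $F$ is bijective. Since tanh is bounded, $F$ is surjective by Brouwer's theorem.

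Suppose $u\nu(B)<d$. For any $x$ and $\xi$ we have $F(x+\xi)-F(x)=(dI-uBD)\xi$, where $D\in(0,1]^n$ contains the secant slopes of tanh. The Jacobian of $F$ has the same form. These matrices are invertible, by Lemma 2.1 if $u>0$ and trivially if $u=0$. Thus $F$ is injective, and analyticity follows from the implicit function theorem.

Suppose $u\nu(B)>d$. Lemma 2.1 gives $D\in(0,1)^n$ and $\xi\ne0$ with $(dI-uBD)\xi=0$. When $\xi_i\neq0$, the secant slope of tanh between $x_i$ and $x_i+\xi_i$ takes every value in $(0,\,2\tanh(\xi_i/2)/\xi_i]$ as $x_i$ varies. After scaling $\xi$ down, we may therefore choose $x$ so that these slopes equal $D_i$. Then $F(x+\xi)=F(x)$. ∎

Any pair with $c^\top w\ne0$ and $\nu(\Pi A)<\lambda_1$ is automatically a splitting. Indeed, $v_1^\top c=0$ would make $v_1$ a right eigenvector of $\Pi A$ with eigenvalue $\lambda_1$, and $v_1^\top w=0$ would make it a left one.

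For the SVD splitting, (3) gives the familiar spectral threshold; compare [3, 9, 10].

**Corollary 3.2.** $r_{\rm svd}=d/\max(\lambda_2,0)-d/\lambda_1$.

*Proof.* Here $B=A-\lambda_1v_1v_1^\top$ is symmetric. By interlacing, $\nu(B)$ is its largest eigenvalue, $\max(\lambda_2,0)$. ∎

The next corollary limits all splittings at once.

**Corollary 3.3.** *If $AD$ has two independent eigenvectors with the same eigenvalue $\lambda>0$, for some $D\in[0,1]^n$, then $r_{\rm opt}\le d/\lambda-d/\lambda_1$. In particular,*
$$r_{\rm opt}\le\frac d\theta-\frac d{\lambda_1}.\tag{4}$$

*Proof.* Fix a splitting with $c^\top w\ne0$. The eigenspace contains some $\xi\ne0$ with $c^\top\xi=0$, and then $\Pi AD\xi=\lambda\xi$. Lemma 2.1 gives $\nu(\Pi A)\ge\lambda$.

For (4), assume $\theta>0$ and let $S,T$ attain it. Set $D_i=\theta/\lambda(S)$ on $S$, $D_i=\theta/\lambda(T)$ on $T$, and $D_i=0$ elsewhere. The top eigenvectors of $A_S$ and $A_T$, extended by zero, are independent eigenvectors of $DA$ with eigenvalue $\theta$. The transpose $AD$ has an eigenspace of the same dimension. ∎

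### 3.1. Characterisation of Optimality for the SVD Splitting

If $\lambda_2\le0$, then $r_{\rm svd}=\infty$ and nothing can be gained. In the remaining case, optimality can be read from the second eigenvector.

**Theorem 3.4.** *Let $\lambda_2>0$. Then $r_{\rm opt}>r_{\rm svd}$ if and only if $\lambda_2$ is simple and some edge $ij$ has $(v_2)_i(v_2)_j<0$. In that case,*
$$w=v_1+\varepsilon v_2,\qquad c=v_1-\varepsilon v_2$$
*satisfies $r(w,c)>r_{\rm svd}$ for all sufficiently small $\varepsilon\ne0$.*

*Proof.* If $\lambda_2$ is multiple, apply Corollary 3.3 with $D=I$. If no edge changes sign, the sets $\{v_2>0\}$ and $\{v_2<0\}$ are separated. Both induced submatrices then have the eigenvalue $\lambda_2$, so $\theta\ge\lambda_2$. In either case $r_{\rm opt}=r_{\rm svd}$.

Now assume both conditions. The stated splitting gives
$$B^\varepsilon=A-\frac{(v_1+\varepsilon v_2)(\lambda_1v_1-\varepsilon\lambda_2v_2)^\top}{1-\varepsilon^2}.$$
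The symmetric matrix $B^0$ has the simple largest eigenvalue $\lambda_2$, with eigenvector $v_2$. We show that, for each $S$ and small $\varepsilon\ne0$, all real eigenvalues of $B^\varepsilon_S$ lie below $\lambda_2$.

If $S$ does not contain the support of $v_2$, all eigenvalues of $B^0_S$ are below $\lambda_2$, and continuity suffices.

If $S$ contains the support, then $\lambda_2$ is the simple largest eigenvalue of $B^0_S$. It continues to a real eigenvalue $\lambda^\varepsilon$ of $B^\varepsilon_S$, while the other eigenvalues keep real parts below $\lambda_2$. Hence $\lambda_2-\lambda^\varepsilon$ has the sign of $\det(\lambda_2I-B^\varepsilon_S)$.

Put $M=\lambda_2I-A_S$ and regard $v_2$ as a vector on $S$. Then $Mv_2=0$, and the sign-changing edge gives $|v_2|^\top M|v_2|<0$. By interlacing, $M$ has at most two nonpositive eigenvalues. It therefore has one negative and one zero eigenvalue, and $\operatorname{adj}M=-\kappa v_2v_2^\top$ with $\kappa>0$. The determinant formula for a rank-one update yields
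$$\det(\lambda_2I-B^\varepsilon_S)=\frac{\kappa\lambda_2\varepsilon^2}{1-\varepsilon^2}>0.$$
There are finitely many sets $S$, so $\nu(B^\varepsilon)<\lambda_2$. ∎

### 3.2. Splittings with Infinite Radius

For weighted networks, the improvement can be unlimited. A matrix is *totally positive* if all its minors are positive. By the Gantmacher–Krein theorem, such a square matrix has positive simple eigenvalues [16], which suggests that the obstruction of Corollary 3.3 is absent.

**Theorem 3.5.** *If $A$ is totally positive, some splitting is global at every gain $u\ge0$.*

*Proof.* Take $w_i=z^i$ with $z$ large. Then the $n\times(n+1)$ matrix $[A\;w]$ is totally positive. Indeed, when a minor containing $w$ is expanded along that column, the positive term from its last row dominates.

With $z$ fixed, take $c_i=(-\varepsilon)^{i-1}$ with $\varepsilon>0$ small, so that $c^\top w>0$. For a nonempty proper subset $S$, the Schur complement formula and linearity in the last row give
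$$(c^\top w)\det B_S=\det\begin{bmatrix}A_S&w_S\\(c^\top A)_S&c^\top w\end{bmatrix}=\sum_{i\notin S}c_i\det\begin{bmatrix}A_S&w_S\\A_{i,S}&w_i\end{bmatrix}.$$
Each determinant in the sum is nonzero, so for small $\varepsilon$ the least index $i\notin S$ dominates. Exactly $|S|-i+1$ elements of $S$ exceed this index. Reordering the rows shows that its term has sign $(-1)^{i-1}(-1)^{|S|-i+1}=(-1)^{|S|}$.

Also $\det B=0$, so every principal minor of $-B$ is nonnegative. Expanding in principal minors gives $\det(\lambda I-B_S)\ge\lambda^{|S|}>0$ for $\lambda>0$. Thus $\nu(B)=0$, and Theorem 3.1 applies. ∎

The Gaussian weights $A_{ij}=\exp(-(s_i-s_j)^2)$, with $s_1<\dots<s_n$, are totally positive [16]. For widely spaced points, $A$ is close to $I$. The unbiased network at a fixed gain $u>d$ then has at least $3^n$ equilibria, and they correspond to zeros of the one scalar function $\psi$. By contrast, a reduction retaining the top $q<n$ eigendirections becomes singular at $x=0$, $u=d/\lambda_{q+1}$.

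## 4. Hopfield Networks on Regular Graphs

We now specialise to the graphs studied in [7, 8].

**Assumption 4.1.** $A$ is the binary adjacency matrix of a connected simple $k$-regular graph $\mathcal G$, and $\lambda_2>0$.

Write $\gamma:=k-\lambda_2$ for the spectral gap and $\mathcal R(\mathcal G):=r_{\rm opt}/r_{\rm svd}$ for the optimal enlargement. By (3), (4) and Corollary 3.2, every splitting with $c^\top w\ne0$ satisfies
$$\frac{\lambda_2}{\gamma}\Bigl(\frac k{\nu(\Pi A)}-1\Bigr)\le\mathcal R(\mathcal G)\le\frac{\lambda_2}{\gamma}\Bigl(\frac k\theta-1\Bigr).\tag{5}$$
We first construct splittings that make the left side large, and then bound $\theta$ from below on general regular graphs.

### 4.1. Evaluation for Graphs with Two Communities

Suppose the vertices form two classes $V_1,V_2$, and each vertex has $k_1$ neighbours in its own class and $k_2$ in the other, with $k_1>k_2\ge1$. The classes then have equal size. Write $A=A_1+A_2$, where $A_1$ contains the edges within classes. Let $\mu_1$ and $\mu_2$ be the largest eigenvalues of $A_1$ and $A_2$ on the space of vectors with zero sum on each class.

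The following proof uses the diagonal scaling familiar from Lyapunov diagonal stability; see [17].

**Lemma 4.2.** *Let $1\le\omega<k_1/k_2$, and choose $z>0$ with $z+z^{-1}=2\omega$. The splitting*
$$w=\mathbf 1_{V_1}+z\mathbf 1_{V_2},\qquad c=(k_1z-k_2)\mathbf 1_{V_1}+(k_1-k_2z)\mathbf 1_{V_2}\tag{6}$$
*satisfies $\nu(\Pi A)\le\max(k_1-\omega k_2,\ \mu_1+\omega\mu_2)$.*

*Proof.* Both $\mathbf 1^\top w$ and $\mathbf 1^\top c$ are positive, so (6) is a splitting. Direct calculation gives $c^\top w=nz(k_1-\omega k_2)>0$ and $w_j(Ac)_j=z(k_1^2-k_2^2)$ for all $j$. Therefore $\hat B:=\operatorname{diag}(w)^{-1}B\operatorname{diag}(w)$ has entries
$$\hat B_{ij}=A_{ij}\frac{w_j}{w_i}-\frac\tau n,\qquad \tau:=\frac{k_1^2-k_2^2}{k_1-\omega k_2}\ge k_1+\omega k_2 .$$

The symmetric part of $\hat B$ is $A_1+\omega A_2-\tau\mathbf 1\mathbf 1^\top/n$. It has a nonpositive eigenvalue on $\mathbf 1$ and the eigenvalue $k_1-\omega k_2$ on $\mathbf 1_{V_1}-\mathbf 1_{V_2}$. Its other eigenvalues are at most $\mu_1+\omega\mu_2$.

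Each $B_S$ is similar to $\hat B_S$. A real eigenvalue of $\hat B_S$ equals $y^\top\hat By$ for a real unit vector $y$ supported on $S$, and the bound follows. ∎

The splitting thus acts as if the edges between communities had weight $\omega$. On the next family, the best value of $\omega$ is optimal among all splittings. Let $\mathcal H\,\square\,K_2$ denote two copies of a graph $\mathcal H$ with corresponding vertices joined.

**Corollary 4.3.** *Let $k\ge4$, and let $\mathcal H$ be a connected simple $(k-1)$-regular graph with second eigenvalue $\mu\le k-3$. Then*
$$\mathcal R(\mathcal H\,\square\,K_2)\ge\frac{(k-2)(k+1-\mu)}{2(k-1+\mu)}.\tag{7}$$
*Equality holds if $\mu$ has an eigenvector with entries $\pm1$.*

*Proof.* The product has $\lambda_2=\max(k-2,\mu+1)=k-2$, so $\gamma=2$. Apply Lemma 4.2 with $k_1=k-1$, $k_2=1$, $\mu_1=\mu$, $\mu_2=1$ and $\omega=(k-1-\mu)/2$. This value is admissible because $-1\le\mu\le k-3$. We get $\nu(\Pi A)\le(k-1+\mu)/2$, and (7) follows from (5).

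Given an eigenvector with entries $\pm1$, take its positive vertices in the first copy and its negative vertices in the second. These sets are separated, and each induces a regular graph of degree $(k-1+\mu)/2$. Hence the two sides of (5) coincide. ∎

### 4.2. Bounding $\theta$

By (5), the bound $\mathcal R\le k/2$ would follow from $\theta\ge k/(1+\gamma/2)$. We prove an asymptotic form of this inequality by thinning the two sign classes of $v_2$ until no edge joins them.

Let $V_\pm=\{i:\pm(v_2)_i>0\}$, $a=|v_2|$ and $a^\pm=a\mathbf 1_{V_\pm}$. Normalise the two sides separately:
$$f^\pm:=a^\pm/\|a^\pm\|,\qquad f:=f^++f^-.$$
For $i\in V_\pm$, let $N(i)$ be the set of its neighbours in $V_\mp$, and let $m_i=|N(i)|$. Define
$$L:=kI-A,\qquad Q:=(a^+)^\top Aa^-,\qquad X_\pm:=\sum_{i\in V_\pm}m_ia_i^2 .$$

**Lemma 4.4.** *Under Assumption 4.1, the following hold.*

- *(a) $\lambda_2f^\pm\le Af^\pm\le\sqrt k\,\mathbf 1$ and $\|Lf^\pm\|^2\le2k\gamma$.*
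- *(b) $X_\pm+Q\le\gamma\|a^\pm\|^2$. In particular, $\sum_{i\in V_\pm}m_if_i^2\le\gamma$.*
- *(c) $(f^+)^\top Af^-\le\gamma/2$.*
- *(d) If $g$ is obtained from $f^\pm$ by zeroing entries whose squares sum to at most $\eta$, then $g^\top Ag\ge\lambda_2-2k\sqrt\eta$.*

*Proof.* On $V_\pm$, the eigenvalue equation reads
$$Aa^\pm=\lambda_2a^\pm+Aa^\mp.\tag{8}$$
This gives the first inequality in (a), and Cauchy–Schwarz gives the second. It follows that $(f^\pm)^\top Lf^\pm\le\gamma$. Since $0\preceq L\preceq2kI$, the bound on $\|Lf^\pm\|$ follows.

By (8), $(a^\pm)^\top La^\pm=\gamma\|a^\pm\|^2-Q$. This quadratic form is the sum of squared differences along edges, and the edges from $V_+$ to $V_-$ contribute $X_\pm$. This proves (b).

Cauchy–Schwarz over those edges gives $Q^2\le X_+X_-$. Hence
$$\gamma^2\|a^+\|^2\|a^-\|^2\ge(X_++Q)(X_-+Q)\ge\bigl(\sqrt{X_+X_-}+Q\bigr)^2\ge4Q^2,$$
which is (c).

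For (d), put $h=f^\pm-g\ge0$. Then $g^\top Ag\ge(f^\pm)^\top Af^\pm-2h^\top Af^\pm\ge\lambda_2-2k\|h\|$. ∎

The method of thinning depends on the size of $\gamma$. For a small gap, it is enough to delete the lighter endpoint of each crossing edge.

**Lemma 4.5.** *If $\gamma<2$, then $k-\theta\le(k+3)\gamma/(2-\gamma)$.*

*Proof.* Delete every $i\in V_+\cup V_-$ that has some $j\in N(i)$ with $a_j\ge a_i$. No edge joins the remaining sets $S_\pm\subseteq V_\pm$.

Write $a^+=g+h$, where $h$ is the deleted part, and put $\eta=\|h\|^2/\|a^+\|^2$. Each deleted vertex of $V_+$ contributes at least $a_i^2$ to both $X_+$ and $Q$. Lemma 4.4(b) therefore gives
$$\eta\le\gamma/2<1,\qquad Q\le(\gamma-\eta)\|a^+\|^2.$$
By (8),
$$g^\top Ag\ge g^\top Aa^+-h^\top Aa^+\ge\lambda_2\|g\|^2-\lambda_2\|h\|^2-Q.$$
Dividing by $\|g\|^2=(1-\eta)\|a^+\|^2$, we obtain
$$k-\lambda(S_+)\le\frac{2\gamma+\eta(2\lambda_2-k-1)}{1-\eta}\le\frac{2\gamma+(k-1)\gamma/2}{1-\gamma/2}=\frac{(k+3)\gamma}{2-\gamma}.$$
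The same argument applies to $S_-$. ∎

For a bounded gap, we let the endpoints compete at random. This is a weighted version of the random-ordering proof of the Caro–Wei bound [18]. Related bounds on the cardinalities of non-adjacent sets in bipartite graphs appear in [19]. Here we need their spectral radii.

**Lemma 4.6.** *Along any sequence of graphs satisfying Assumption 4.1 with $k\to\infty$ and $\gamma\to\gamma_0<\infty$,*
$$\liminf\frac\theta k\ge\frac1{1+\gamma_0/2}.$$

*Proof.* For $i\in V_+\cup V_-$, put $t_i=f_i^{-1}\sum_{j\in N(i)}f_j$, and put $t_i=0$ elsewhere. By Lemma 4.4(c),
$$\sum_{i\in V_\pm}t_if_i^2\le\gamma/2.\tag{9}$$
Fix a large integer $M$, and discard all vertices with $t_i>M$ or $m_i>M$. By (9) and Lemma 4.4(b), the discarded values $f_i^2$ sum to at most $3\gamma/(2M)$ on each side. Call the remaining sets $U_\pm$.

Give each $i\in U_+\cup U_-$ an independent exponential clock of rate $f_i$. Keep $i$ if its clock rings before all the clocks in $N(i)$. No edge joins the kept sets $S_\pm\subseteq U_\pm$. The probability $p_i$ of keeping $i$ satisfies $p_i\ge1/(1+t_i)$.

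Conditionally on the clocks of $U_-$, the vertices of $U_+$ are kept independently. Their conditional probabilities are nondecreasing in the ringing times of those clocks. By Lemma 2.2, distinct $i,j\in U_+$ are both kept with probability at least $p_ip_j$.

Define $y_i=f_i/\sqrt{p_i}$ on $S_+$ and $y_i=0$ elsewhere, so that $\mathbb E\|y\|^2\le1$. Put $g=f\mathbf 1_{U_+}$ and $p=1/(1+\gamma/2)$. The arithmetic–geometric mean inequality and the tangent bound $1/s\ge2p-p^2s$ give
$$\sqrt{p_ip_j}\ge\frac1{1+(t_i+t_j)/2}\ge2p-p^2-\frac{p^2}2(t_i+t_j).$$
Multiplying by $A_{ij}f_if_j$ and summing over $U_+$, we obtain
$$\mathbb E\,y^\top Ay\ge(2p-p^2)\,g^\top Ag-p^2(tg)^\top Ag.$$

Lemma 4.4(d) gives $g^\top Ag\ge\lambda_2-k\sqrt{6\gamma/M}$. By (9) and Lemma 4.4(a),
$$(tg)^\top Ag\le(tg)^\top(kI-L)f^+\le k\gamma/2+M\sqrt{2k\gamma}.$$
Since $0<2p-p^2\le1$ and $2p-p^2-p^2\gamma/2=p$, it follows that
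$$k^{-1}\,\mathbb E\,y^\top Ay\ge p-\sqrt{6\gamma/M}-o(1).$$

Appendix A shows that the variances of $\|y\|^2$ and $k^{-1}y^\top Ay$ tend to zero. By Chebyshev's inequality and the Rayleigh principle, with probability tending to one,
$$\lambda(S_+)/k\ge p-\sqrt{6\gamma/M}-o(1).$$
The same holds for $S_-$, so some outcome satisfies both bounds. Let $k\to\infty$ and then $M\to\infty$. ∎

For a large gap there is room to spare, and independent sampling on one side suffices.

**Lemma 4.7.** *Along any sequence of graphs satisfying Assumption 4.1 with $\gamma\to\infty$ and $\gamma/k\to0$, eventually $\theta\ge2k/\gamma$.*

*Proof.* Put each vertex of $V_+$ into $S$ independently with probability $p=3/\gamma$. Let $T$ consist of the vertices of $V_-$ with no neighbour in $S$.

For $y=f\mathbf 1_S$ we have $\mathbb E\|y\|^2=p$ and $\mathbb E\,y^\top Ay\ge p^2\lambda_2$. Since $pk\to\infty$, Appendix A shows that the variance of each quantity is negligible compared with its squared mean. Hence $\lambda(S)\ge(1-o(1))pk\ge2k/\gamma$ with probability tending to one.

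Let $g$ be the restriction of $f^-$ to the vertices with $m_i\le16\gamma$. By Lemma 4.4(b) and (d), eventually $g^\top Ag\ge\lambda_2-k/2\ge k/3$. Any two vertices in the support of $g$ both belong to $T$ with probability at least $(1-p)^{32\gamma}$, which eventually exceeds $e^{-100}$. Thus
$$Z:=k^{-1}(g\mathbf 1_T)^\top A(g\mathbf 1_T)\in[0,1]$$
has mean at least $2c_0$, where $c_0=e^{-100}/6$.

Consequently $Z\ge c_0$ with probability at least $c_0$. On this event $\lambda(T)\ge c_0k$, which eventually exceeds $2k/\gamma$. The events for $S$ and $T$ eventually intersect, which proves the lemma. ∎

These lemmas give the main result.

**Theorem 4.8.**

1. *For every $\varepsilon>0$ there is a constant $C$ with the following property. If $\mathcal G$ satisfies Assumption 4.1, $k\ge C$, and either $n\ge Ck$ or $\gamma\le k/C$, then*
$$r_{\rm opt}\le\bigl(\tfrac12+\varepsilon\bigr)k\;r_{\rm svd}.$$
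2. *The constant $\tfrac12$ is sharp under either alternative. For even $k\ge4$, the graph $K_k\,\square\,K_2$ has $\gamma=2$ and*
$$r_{\rm opt}=\tfrac{k+2}2\;r_{\rm svd}.$$
*For each $k\ge8$, there are arbitrarily large graphs satisfying Assumption 4.1 with $\mathcal R(\mathcal G)\ge k/2-O(\sqrt k)$, where the implied constant is absolute.*

*Proof.* By (5), part 1 follows from
$$\frac k\theta-1\le\bigl(\tfrac12+\varepsilon\bigr)\gamma.\tag{10}$$
We first claim that there is a positive integer $C_0$ such that (10) holds whenever $k\ge C_0$ and $\gamma\le k/C_0$. Otherwise there is a sequence of counterexamples with $k\to\infty$ and $\gamma/k\to0$. Pass to a subsequence on which $\gamma\to\gamma_0\in[0,\infty]$.

- If $\gamma_0=0$, Lemma 4.5 gives $k/\theta-1\le(\tfrac12+o(1))\gamma$.
- If $0<\gamma_0<\infty$, Lemma 4.6 gives the same estimate.
- If $\gamma_0=\infty$, Lemma 4.7 gives $k/\theta\le\gamma/2$.

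Each case is a contradiction, which proves the claim.

Now put $m=4C_0^2$ and $C=4(m+1)$. It remains to treat graphs with $k\ge C$, $n\ge Ck$ and $\gamma>k/C_0$. Let $S$ consist of a vertex and $m$ of its neighbours. It contains a star, so $\lambda(S)\ge\sqrt m=2C_0$.

Remove $S$ and all its neighbours, at most $(m+1)k$ vertices in total, and call the remainder $T$. At least $nk/2-(m+1)k^2\ge nk/4$ edges survive. The average degree in $T$ is therefore at least $k/2$, and $\lambda(T)\ge k/2\ge2C_0$. Hence $\theta\ge2C_0>2k/\gamma$, which gives (10).

For part 2, the complete graph $K_k$ has $\mu=-1$, with a $\pm1$ eigenvector when $k$ is even. Corollary 4.3 gives the exact value. Finally, by [20] there are arbitrarily large connected simple $(k-1)$-regular graphs with $\mu\le2\sqrt{k-2}$. For $k\ge8$ this is at most $k-3$, and (7) gives the last assertion. ∎

The constant $C$ is not explicit. For a small gap, substituting Lemma 4.5 into (5) gives a bound valid in every degree $k\ge3$:
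$$\mathcal R(\mathcal G)\le\frac{k+3}{2-3\gamma}\qquad\text{whenever }\gamma<\tfrac23.$$

## 5. Comparison with the First- and Second-Order Bounds

### 5.1. The Limit of the SVD Certificates

For the unbiased network on a regular graph, the second-order domain is contained in the first-order domain [8, Section 5]. In the spectral norm, the decoupled first-order radius given there is
$$r_{\rm first}=\frac{d(k-\lambda_2)}{k\max(\lambda_2,-\lambda_n)}.$$
It is derived in [8] under a spectral condition, with the remark that a monotonicity argument removes the condition. Under Assumption 4.1, Corollary 3.2 gives
$$r_{\rm svd}=\frac{d(k-\lambda_2)}{k\lambda_2}.$$

The two radii agree whenever $\lambda_2\ge-\lambda_n$. Even for $b=0$, the Jacobian of the eliminated equations is singular at $x=0$, $u=d/\lambda_2$. No certificate based on the invertibility of that Jacobian can therefore exceed $r_{\rm svd}$. The splittings of Sections 3 and 4 pass this limit, and their validity includes the case $b=0$.

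### 5.2. Expanders

On the best expanders, little is lost by using the SVD. The proof is the two-ball argument behind the Alon–Boppana bound [21].

**Corollary 5.1.** *Fix $k\ge3$. Along any sequence of graphs satisfying Assumption 4.1 with $n\to\infty$ and $\lambda_2\le2\sqrt{k-1}+o(1)$, we have $\mathcal R(\mathcal G)\to1$.*

*Proof.* For fixed $\ell$ and large $n$, the graph contains two separated balls of radius $\ell$. Closed walks of length $2\ell$ from a centre stay in its ball, and are at least as numerous as those in the $k$-regular tree. The $2\ell$-th root of the latter number tends to $2\sqrt{k-1}$ as $\ell\to\infty$ [22]. Hence $\liminf\theta\ge2\sqrt{k-1}$. Since $\theta\le\lambda_2$ by interlacing, the right side of (5) tends to one. ∎

By Friedman's theorem [23], uniformly random $k$-regular graphs satisfy this eigenvalue hypothesis with probability tending to one.

### 5.3. Scope of the Upper Bounds

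The upper bounds concern linear splittings that are global in the sense of Definition 2.3. Their proofs use the freedom to choose the state and the bias, so they do not limit a reduction designed for one bias or a bounded set of states. We have not determined whether Theorem 4.8(1) extends to graphs with both $n<Ck$ and $\gamma>k/C$.

## 6. Numerical Values

The following values, for $d=1$, come from Corollary 3.2, Theorem 3.4 and Corollary 4.3. In the first two rows, $\lambda_2$ is multiple.

| Graph | $n$ | $k$ | $r_{\rm first}$ | $r_{\rm svd}$ | $r_{\rm opt}$ | $\mathcal R$ |
|---|---|---|---|---|---|---|
| Cube | 8 | 3 | 2/9 | 2/3 | 2/3 | 1 |
| Petersen | 10 | 3 | 1/3 | 2/3 | 2/3 | 1 |
| $K_{4,4}\,\square\,K_2$ | 16 | 5 | 2/25 | 2/15 | 3/10 | 9/4 |
| $K_4\,\square\,K_2$ | 8 | 4 | 1/4 | 1/4 | 3/4 | 3 |
| $K_{10}\,\square\,K_2$ | 20 | 10 | 1/40 | 1/40 | 3/20 | 6 |
| $K_{32}\,\square\,K_2$ | 64 | 32 | 1/480 | 1/480 | 17/480 | 17 |

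On $K_4\,\square\,K_2$ with $b=0$, the primary pitchfork occurs at $u=1/4$. At $u=1/2$, the polarised equilibria $x=\pm s(\mathbf 1_{V_1}-\mathbf 1_{V_2})$ appear, where $s=2u\tanh s$. They have the same SVD coordinate as the origin, so the SVD reduction cannot distinguish the three.

The optimal splitting (6) is
$$w=\mathbf 1_{V_1}+(2+\sqrt3)\mathbf 1_{V_2},\qquad c=(5+3\sqrt3)\mathbf 1_{V_1}+(1-\sqrt3)\mathbf 1_{V_2}.$$
Its scalar equation represents every equilibrium, for every bias, throughout $0\le u<1$. No splitting is global at any gain $u>1$.

## Appendix A. Variance Estimates

We use three consequences of Lemma 4.4(a) and $\|f^+\|=1$:
$$\sum_{i\in V_+}f_i^4\le\frac k{\lambda_2^2},\qquad\sum_{\{i,j\}}f_i^2f_j^2\le\frac12,\qquad\sum_{i\in V_+}f_i^2(Af^+)_i^2\le k.$$
Here $\{i,j\}$ ranges over the edges within $V_+$. In both applications $\lambda_2\sim k$ and $y^\top Ay=2\sum_{\{i,j\}}y_iy_j$.

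**Estimate for Lemma 4.6.** Suppose that each variable $Y_e$ in a finite family has nonzero covariance with at most $\Delta$ members, itself included. Then $\operatorname{Var}\sum_eY_e\le\Delta\sum_e\mathbb EY_e^2$.

The variable $y_i$ depends on its own clock and on at most $M$ clocks in $U_-$. Each of those clocks affects at most $M$ vertices of $U_+$. Thus $y_i$ shares a clock with at most $M^2+1$ variables $y_j$, and each edge product shares a clock with at most $2k(M^2+1)$ edge products. Since $y_i^2\le(1+M)f_i^2$,
$$\operatorname{Var}\|y\|^2\le(M^2+1)(1+M)^2\frac k{\lambda_2^2},\qquad\operatorname{Var}(y^\top Ay)\le4(M^2+1)(1+M)^2k.$$
For fixed $M$, these bounds are $o(1)$ and $o(k^2)$, respectively.

**Estimate for Lemma 4.7.** Here the $y_i$ are independent and $pk\to\infty$. Hence
$$\operatorname{Var}\|y\|^2\le\frac{pk}{\lambda_2^2}=o(p^2).$$
Only equal or adjacent edges contribute to the variance of the quadratic form, so
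$$\operatorname{Var}(y^\top Ay)\le4p^2\sum_{\{i,j\}}f_i^2f_j^2+4p^3\sum_{i\in V_+}f_i^2(Af^+)_i^2\le2p^2+4p^3k=o(p^4k^2).$$

## References

1. J. J. Hopfield, Neurons with graded response have collective computational properties like those of two-state neurons, *Proc. Natl. Acad. Sci. USA* 81 (1984).
2. R. Gray, A. Franci, V. Srivastava, N. E. Leonard, Multi-agent decision-making dynamics inspired by honeybees, arXiv:1711.11578.
3. A. Fontan, C. Altafini, Multiequilibria analysis for a class of collective decision-making networked systems, *IEEE Trans. Control Netw. Syst.* 5 (2018).
4. M. Golubitsky, D. G. Schaeffer, *Singularities and Groups in Bifurcation Theory*, Vol. I, Springer, 1985.
5. A. Jindal, D. Chatterjee, R. Banavar, Estimates of the size of the domain of the implicit function theorem: a mapping degree-based approach, *Math. Control Signals Systems* 36 (2024).
6. P. Gupta, A. Bizyaeva, R. Banavar, Estimates on the domain of validity for Lyapunov–Schmidt reduction, *IEEE Conference on Decision and Control*, 2024.
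7. P. Gupta, R. Banavar, A. Bizyaeva, Bounds of validity for bifurcations of equilibria in a class of networked dynamical systems, preprint, 2025.
8. P. Gupta, R. Banavar, A. Bizyaeva, Explicit second-order bounds on the domain of validity for Lyapunov–Schmidt reduction, arXiv:2609.24717.
9. M. S. Berger, E. Podolak, On the solutions of a nonlinear Dirichlet problem, *Indiana Univ. Math. J.* 24 (1975).
10. H. Amann, Saddle points and multiple solutions of differential equations, *Math. Z.* 169 (1979).
11. J. Cal Neto, C. Tomei, Numerical analysis of semilinear elliptic equations with finite spectral interaction, arXiv:1107.5783.
12. B. Sirakov, C. Tomei, A. Zaccur, Results of Ambrosetti–Prodi type for non-selfadjoint elliptic operators, arXiv:1701.05575.
13. M. Fiedler, V. Pták, Some generalizations of positive definiteness and monotonicity, *Numer. Math.* 9 (1966).
14. I. W. Sandberg, A. N. Willson, Some theorems on properties of DC equations of nonlinear networks, *Bell Syst. Tech. J.* 48 (1969).
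15. T. E. Harris, A lower bound for the critical probability in a certain percolation process, *Proc. Cambridge Philos. Soc.* 56 (1960).
16. A. Pinkus, *Totally Positive Matrices*, Cambridge University Press, 2010.
17. M. Forti, A. Tesi, New conditions for global stability of neural networks with application to linear and quadratic programming problems, *IEEE Trans. Circuits Syst. I* 42 (1995).
18. N. Alon, J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.
19. S. Ehard, E. Mohr, D. Rautenbach, Biholes in balanced bipartite graphs, preprint, 2020.
20. A. W. Marcus, D. A. Spielman, N. Srivastava, Interlacing families I: bipartite Ramanujan graphs of all degrees, *Ann. of Math.* 182 (2015).
21. A. Nilli, On the second eigenvalue of a graph, *Discrete Math.* 91 (1991).
22. H. Kesten, Symmetric random walks on groups, *Trans. Amer. Math. Soc.* 92 (1959).
23. J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, *Mem. Amer. Math. Soc.* 195 (2008).
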